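# A Local-to-Global Principle for Paraconvex Multifunctions with Quadratic Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether paraconvexity of a multifunction is a local property of its graph. Let $F:X\rightrightarrows Y$ be a multifunction between Banach spaces with closed connected graph. Suppose that, around each point $(x,y)$ of the graph, $F$ is paraconvex for the modulus $\|\cdot\|^2$ with constant $k(\|y\|)$, where $k$ is positive and nondecreasing. If $k$ is constant, the lower semicontinuous envelope of the distance function of $F$ is globally paraconvex with the same constant, and so is $F$ when $Y$ is reflexive. If $\int^\infty dr/k(r)=\infty$, the values of $F$ and the closure of its domain are convex. If $\liminf_{r\to\infty}k(r)/r=0$ and $Y$ is reflexive, the domain itself is convex. These conditions on $k$ and $Y$ are sharp when both spaces have dimension at least two. The principle fails for the moduli $\|\cdot\|^\gamma$ with $1<\gamma<2$.

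**Keywords** Paraconvexity · Weak convexity · Tietze–Nakajima theorem · Fréchet normal cone · Curve shortening · Osgood condition

**Mathematics Subject Classification** 49J53 · 49J52 · 52A05

## 1 Introduction and Preliminaries

Convexity can be verified in the small. By a theorem of Tietze [14] and Nakajima [9], extended to infinite dimensions by Klee [8], a closed connected set which is convex near each of its points is convex. It is natural to test any weakening of convexity against this property.

The weakening considered here is paraconvexity of multifunctions, introduced by Rolewicz [12] and developed by Jourani [7]. Ngai, Tron, Vu and Théra [10] studied it for general moduli. They characterized it through the normal cones to the graph and through the lower semicontinuous envelope $\varphi_F$ of the distance function. The definition and these characterizations all compare points that may be arbitrarily far apart. We ask the following question, which we have not found in the literature.

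*Is a multifunction with closed connected graph paraconvex as soon as it is paraconvex near each point of its graph?*

Neither the domain nor the values are assumed to be convex, and the neighborhoods may be arbitrarily small.

One case reduces to Klee's theorem. If the graph is the epigraph of a function on a Hilbert space, with quadratic modulus and a uniform local constant $\kappa$, one adds $\kappa\|x\|^2$ to the function. This device is not available for multifunctions: $F(x)=[-x^2,x^2]$ is paraconvex, but adding a single-valued map never makes its graph convex.

The closest other results are the local-to-global principles for maps of Hilgert, Neeb and Plank [5], Bjorndahl and Karshon [3], and Rump and Santoso [13]. They yield convexity of the image under properness or closedness assumptions. We impose no such assumption on the projection of the graph to $X$, whose image need not be closed. For recent criteria for convexity of functions and sets in $\mathbb R^n$ in terms of a pointwise modulus, see Phat and Rockafellar [11].

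For closed multifunctions with connected graph and the quadratic modulus, we obtain the following results.

- A uniform local constant is a global constant for $\varphi_F$ in all Banach spaces, and for $F$ when $Y$ is reflexive (Theorem 4.1). If in addition $X$ is Asplund, the normal cone criterion of [10] needs to be checked only locally (Corollary 4.2).
- If the local constant is $k(\|y\|)$, with $k$ positive and nondecreasing, an Osgood condition on $k$ makes the values and the closure of the domain convex (Theorem 5.1). The domain is convex if $Y$ is reflexive and $k$ is sublinear along a sequence (Theorem 5.2).
- These conditions are necessary when both spaces have dimension at least two (Theorem 6.1).

The proofs use the curve shortening process of Birkhoff [2], a familiar tool in local-to-global arguments (see, e.g., [1]). We treat it as a discrete heat equation with a source term in $Y$ and let the mesh vary. The argument that the process cannot stall is modeled on flow invariance theorems without compactness, such as that of Brézis and Browder [4].

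### 1.1 Tools from Variational Analysis

Throughout, $X$ and $Y$ are real Banach spaces and $X\times Y$ carries the max-norm. For $F:X\rightrightarrows Y$ we write $G=\operatorname{gph}F$, which is assumed nonempty. We call $F$ *closed* if $G$ is closed. Given $a_i=(x_i,y_i)\in X\times Y$, $i=0,1$, and $t\in[0,1]$, we put
$$a_t=(x_t,y_t):=(1-t)a_0+ta_1,\qquad q(t):=t(1-t).$$
As in [10], a *modulus* is a continuous even convex function $\rho:X\to[0,\infty)$ with $\rho(x)=o(\|x\|)$ at $0$, and
$$d_F(x,y):=d(y,F(x)),\qquad \varphi_F(x,y):=\sup_{\varepsilon>0}\ \inf_{\|u-x\|<\varepsilon}d_F(u,y).$$
The function $\varphi_F$ is lower semicontinuous and satisfies $\varphi_F(x,y')\le\varphi_F(x,y)+\|y'-y\|$. If $F$ is closed, its zero set is $G$.

**Definition 1.1** The multifunction $F$ is *$\rho$-paraconvex with constant $\kappa>0$* if
$$y_t\in F(x_t)+\kappa q(t)\rho(x_1-x_0)\mathbb B_Y\quad\text{for all }a_0,a_1\in G,\ t\in[0,1].$$
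The function $\varphi_F$ is *$\rho$-paraconvex with constant $\kappa$* if, for all $a_0,a_1\in X\times Y$ and $t\in(0,1)$,
$$\varphi_F(a_t)\le(1-t)\varphi_F(a_0)+t\varphi_F(a_1)+\kappa q(t)\rho(x_1-x_0).$$
When no modulus is mentioned, $\rho=\|\cdot\|^2$.

We use three known facts, in which $\hat N$ denotes the Fréchet normal cone.

**(F1)** [10, Prop. 2.2 and its proof] If $F$ is closed, $Y$ is reflexive and $\varphi_F$ is $\rho$-paraconvex, then $\varphi_F=d_F$.

**(F2)** [10, Theo. 3.1] If $F$ is paraconvex with constant $\kappa$, then for all $(x,y),(x',y')\in G$,
$$\langle x^*,x'-x\rangle+\langle y^*,y'-y\rangle\le\kappa\|y^*\|\|x'-x\|^2\quad\text{whenever }(x^*,y^*)\in\hat N_G(x,y).\tag{1}$$

**(F3)** (Approximate projection, see [15].) Let $C$ be a nonempty closed subset of an Asplund space, $b$ a point of that space and $\varepsilon>0$. There are $a\in C$ and $a^*\in\hat N_C(a)$ with
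$$\|b-a\|\le d(b,C)+\varepsilon,\qquad\|a^*\|\le1+\varepsilon,\qquad\langle a^*,b-a\rangle\ge d(b,C)-\varepsilon.$$
This follows from Ekeland's principle for $\|b-\cdot\|$ on $C$ and the fuzzy sum rule.

## 2 Local Paraconvexity and Lifting of Segments

**Definition 2.1** The multifunction $F$ is *$\rho$-paraconvex around $\bar a\in G$ with constant $\kappa$* if $\bar a$ has a neighborhood $W$ such that
$$d(y_t,F(x_t))\le\kappa q(t)\rho(x_1-x_0)\quad\text{for all }a_0,a_1\in G\cap W,\ t\in[0,1].\tag{2}$$
Let $k:[0,\infty)\to(0,\infty)$ be nondecreasing. We denote by $\mathcal L_k(X,Y)$ the class of closed multifunctions with connected graph that are paraconvex around each $(\bar x,\bar y)\in G$ with constant $k(\|\bar y\|)$.

**Definition 2.2** A *lift* from $a_0\in G$ to $a_1\in G$ is a continuous map $t\mapsto(x_t,y(t))\in G$ on $[0,1]$ with $y(0)=y_0$ and $y(1)=y_1$. It is a *$K$-lift* if
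$$\|y(t)-y_t\|\le Kq(t)\|x_1-x_0\|^2\quad\text{for all }t.\tag{3}$$
A *path* is a continuous map $\sigma=(\xi,\eta):[0,1]\to G$ whose first component $\xi$ is piecewise affine, with finitely many pieces.

**Lemma 2.1** *Let $F$ be closed and paraconvex with constant $\kappa$ around each point of a nonempty compact set $C\subseteq G$, and let $K>\kappa$. There is $\delta>0$ such that any $a_0,a_1\in G$ with $d(a_0,C)<\delta$ and $\|a_1-a_0\|<\delta$ are joined by a $K$-lift. If $F$ is globally paraconvex with constant $\kappa$, any two points of $G$ are joined by a $K$-lift.*

***Proof*** By compactness, there is $r>0$ such that (2) holds with $W=\mathbb B(c,r)$ for every $c\in C$. Take $\delta$ with $2\delta+K\delta^2<r$, and then $c\in C$ with $\|a_0-c\|<\delta$. Any point $(x_t,y(t))$ satisfying (3) lies in $\mathbb B(c,r)$.

We define $y(t)\in F(x_t)$ satisfying (3) at dyadic $t$ by induction, starting from $y_0$ and $y_1$. Let $t$ be an odd multiple of $h=2^{-j}$, and suppose that $y(t\pm h)$ are defined. By (2), we can choose $y(t)\in F(x_t)$ with
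$$\big\|y(t)-\tfrac12\big(y(t-h)+y(t+h)\big)\big\|\le Kh^2\|x_1-x_0\|^2 .$$
If $x_0=x_1$, this uses the closedness of $F(x_0)$. Since $q(t)=\frac12(q(t-h)+q(t+h))+h^2$, inequality (3) is preserved.

The piecewise affine interpolants of levels $j-1$ and $j$ differ by at most $K4^{-j}\|x_1-x_0\|^2$. They therefore converge uniformly to a continuous extension of $y$. As $G$ is closed, this gives a $K$-lift. In the global case the construction applies to all $a_0,a_1\in G$. □

**Lemma 2.2** *Let $F$ be closed and paraconvex around each point of $G$. Any two points of a connected component of $G$ are joined by a path. Each component is the graph of a closed multifunction with the same local constants as $F$.*

***Proof*** Being joined by a path is an equivalence relation on $G$. Its classes are connected, and they are open in $G$ by Lemma 2.1 applied to singletons. Hence they are closed and coincide with the components. If $a_0,a_1$ are close to $\bar a$, any $y\in F(x_t)$ that nearly realizes the distance in (2) gives a point $(x_t,y)$ close to $\bar a$, hence in the component of $\bar a$. □

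## 3 Shortening of Paths in the Graph

For a finite partition $\pi$ of $[0,1]$, let $I_\pi f$ be the piecewise affine interpolant of a scalar or vector function $f$ at the nodes of $\pi$. The operator $I_\pi$ is linear and positive, and it fixes affine functions and end values. It preserves concavity, does not increase the Lipschitz constant, and satisfies $\|I_\pi f\|\le I_\pi\|f\|$ pointwise. On an interval $[s,s']$ of $\pi$,
$$(q-I_\pi q)(t)=(t-s)(s'-t).\tag{4}$$
For $h\in\{2^{-j}:j\ge1\}$, put
$$\pi_h=\{0,2h,4h,\dots,1\},\qquad\pi'_h=\{0,h,3h,\dots,1-h,1\},\qquad S_h=I_{\pi_h'}I_{\pi_h}.$$

**Lemma 3.1** *Let $A=S_{h_n}\cdots S_{h_1}$ and $\tau=\sum_ih_i^2$. Then:*

*(i) $q-2\tau\le Aq\le e^{-4\tau}q$;*

*(ii) $\|Af-f\|_\infty\le\sqrt{2\tau}\operatorname{Lip}f$ for every Lipschitz $f$;*

*(iii) if $f$ is piecewise affine and $\bar f$ is the affine function with the same end values, then $\operatorname{Lip}(Af-\bar f)\le c_fe^{-4\tau}$, where $c_f$ depends only on $f$.*

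***Proof*** (i) By (4),
$$q-S_hq=(q-I_{\pi_h'}q)+I_{\pi_h'}(q-I_{\pi_h}q)\le2h^2.$$
At the interior nodes of $\pi_h'$ we have $I_{\pi_h}q=q-h^2\le(1-4h^2)q$. Hence $S_hq\le(1-4h^2)I_{\pi_h'}q\le e^{-4h^2}q$. Both bounds can be iterated.

(ii) For fixed $t$, we can write $Af(t)=\sum_i\mu_if(s_i)$, where the probability weights $\mu_i$ and the points $s_i$ do not depend on $f$. This distribution has mean $t$ and variance $q(t)-Aq(t)\le2\tau$. Apply the Cauchy–Schwarz inequality.

(iii) Write $f-\bar f=\sum_ig_iv_i$, with finitely many vectors $v_i$ and tent functions
$$g_i(t)=\min\{t(1-s_i),\,s_i(1-t)\}\le q(t).$$
Each $Ag_i$ is concave and lies between $0$ and $e^{-4\tau}q$. Its slopes at the two ends, and hence all its slopes, are bounded in absolute value by $e^{-4\tau}$. Take $c_f=\sum_i\|v_i\|$. □

**Definition 3.1** A path $\sigma'$ is a *$(\pi,K)$-shortening* of a path $\sigma$ if, for each interval $J=[s,s']$ of $\pi$:

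(a) $\sigma'|_J$ is, after an affine change of parameter, a $K$-lift from $\sigma(s)$ to $\sigma(s')$;

(b) any two points of $\sigma(J)\cup\sigma'(J)$ are joined by a lift.

An *$(h,K)$-step* is a $(\pi_h,K)$-shortening followed by a $(\pi'_h,K)$-shortening.

Let $L=\operatorname{Lip}\xi$. By (3) and (4), a shortening $(\xi',\eta')$ of $(\xi,\eta)$ satisfies $\xi'=I_\pi\xi$ and $\|\eta'-I_\pi\eta\|\le KL^2(q-I_\pi q)$ pointwise. The result $(\xi'',\eta'')$ of an $(h,K)$-step therefore satisfies
$$\xi''=S_h\xi,\qquad\|\eta''-S_h\eta\|\le KL^2(q-S_hq).\tag{5}$$

**Lemma 3.2** *Let $F$ be closed and $\bar\sigma:[0,1]\to G$ continuous. Suppose that $F$ is paraconvex with constant $\kappa<K$ around each point of $\bar\sigma([0,1])$. There are $h$ and $\varepsilon>0$ such that every path $\sigma$ with $\|\sigma-\bar\sigma\|_\infty\le\varepsilon$ admits an $(h,K)$-step.*

***Proof*** Take $\delta\le1/K$ as in Lemma 2.1, with $C=\bar\sigma([0,1])$. Suppose that $12\alpha<\delta$, that $\|\sigma-\bar\sigma\|_\infty\le\alpha$, and that $\bar\sigma$ oscillates by at most $\alpha$ on each interval of a partition $\pi$.

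On such an interval $[s,s']$, the path $\sigma$ oscillates by at most $3\alpha$. Hence $\sigma(s)$ and $\sigma(s')$ are joined by a $K$-lift, which stays within $6\alpha$ of $\sigma(s)$ by (3). The points of the old and new arcs lie within $7\alpha$ of $C$ and within $12\alpha$ of each other, so (b) holds. We obtain a $(\pi,K)$-shortening $\sigma'$ with $\|\sigma'-\bar\sigma\|_\infty\le8\alpha$.

Now let $\varepsilon=\delta/100$, and choose $h$ so that $\bar\sigma$ oscillates by at most $\varepsilon$ on intervals of length $2h$. Apply the above first with $\alpha=\varepsilon$ and then with $\alpha=8\varepsilon$. □

The main point is that the process can be continued until the projected path becomes straight. This holds under the Osgood condition
$$\int_0^\infty\frac{dr}{k(r)}=\infty.\tag{6}$$

**Proposition 3.1** *Let $F\in\mathcal L_k(X,Y)$ with $k$ satisfying (6). Let $\theta>1$, and let $\sigma_0$ be a path from $a_0$ to $a_1$. There are paths $\sigma_n=(\xi_n,\eta_n)$, each obtained from the preceding one by a step, such that:*

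*(i) $\xi_n(t)\to x_t$ uniformly in $t$;*

*(ii) if $k\equiv\kappa$, then $\limsup_n\|\eta_n(t)-y_t\|\le\theta\kappa q(t)\|x_1-x_0\|^2$ for all $t$;*

*(iii) if $x_0=x_1$, then $\eta_n(t)\to y_t$ for all $t$.*

***Proof*** *Construction.* Given $\sigma_0,\dots,\sigma_n$, put
$$r_n=\max_{j\le n}\|\eta_j\|_\infty,\qquad K_n=\theta k(r_n+1),\qquad L_n=\operatorname{Lip}\xi_n .$$
By Lemma 3.2, $\sigma_n$ admits an $(h,K_n)$-step for some $h$. Let $h_n$ be the *largest* such $h$, and let $\sigma_{n+1}$ be the result of such a step.

Put $\tau_n=\sum_{j<n}h_j^2$ and $A_{m,n}=S_{h_{n-1}}\cdots S_{h_m}$ for $m<n$. The sequence $(L_n)$ is nonincreasing. From (5) and the identity $(q-Sq)+S(q-Aq)=q-SAq$, induction gives
$$\xi_n=A_{m,n}\xi_m,\qquad\|\eta_n-A_{m,n}\eta_m\|\le\Big(\max_{m\le j<n}K_jL_j^2\Big)(q-A_{m,n}q).\tag{7}$$
Also $r_{n+1}-r_n\le2h_n^2K_nL_n^2$ by (5). Since $k$ is nondecreasing,
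$$\int_{r_0}^{r_n}\frac{dr}{k(r+1)}\le2\theta\sum_{j<n}h_j^2L_j^2.\tag{8}$$

*We claim that $\tau_n\to\infty$.* Suppose instead that $\tau_n\uparrow\tau<\infty$. By (6) and (8), $r_n\uparrow\bar r<\infty$, so $M:=\sup_jK_jL_j^2$ is finite.

Fix $m$. The map $f=S_{h_m}\sigma_m$ is piecewise affine, hence Lipschitz, and $\operatorname{Lip}(A_{m,n}\sigma_m)\le\operatorname{Lip}f$ for all $n>m$. For $n'>n>m$, relation (7) and Lemma 3.1(i), (ii) yield
$$\|\sigma_{n'}-\sigma_n\|_\infty\le4M(\tau-\tau_m)+\sqrt{2(\tau-\tau_n)}\operatorname{Lip}f .$$
Letting first $n,n'\to\infty$ and then $m\to\infty$ shows that $(\sigma_n)$ is uniformly Cauchy. Its limit $\bar\sigma=(\bar\xi,\bar\eta)$ is continuous, takes values in $G$, and satisfies $\|\bar\eta\|_\infty\le\bar r$.

By Lemma 3.2, there is a fixed $h$ such that $\sigma_n$ admits an $(h,\theta k(\bar r))$-step for all large $n$. For large $n$ we also have $\theta k(\bar r)\le K_n$. The maximality of $h_n$ then gives $h_n\ge h$, contradicting $\tau<\infty$. This proves the claim.

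*Passage to the limit.* Lemma 3.1(iii), applied to $\xi_0$, gives (i) and
$$L_n\le\|x_1-x_0\|+ce^{-4\tau_n}\tag{9}$$
for some $c$. Applied to $S_{h_m}\eta_m$, it gives $A_{m,n}\eta_m(t)\to y_t$ as $n\to\infty$, for each $m$. Hence, whenever $(K_n)$ is bounded, (7) implies
$$\limsup_n\|\eta_n(t)-y_t\|\le q(t)\limsup_nK_nL_n^2.\tag{10}$$
Together with (9), this proves (ii).

If $x_0=x_1$, then (9) and $h_n^2\le1/4$ give
$$\sum_nh_n^2L_n^2\le c^2e^2\int_0^\infty e^{-8s}\,ds<\infty .$$
By (6) and (8), $(K_n)$ is bounded. Since $L_n\to0$, assertion (iii) follows from (10). □

## 4 From Local to Global Paraconvexity

**Theorem 4.1** *Let $X,Y$ be Banach spaces, and let $F:X\rightrightarrows Y$ be closed with connected graph. Suppose that $F$ is paraconvex with the same constant $\kappa$ around every point of its graph. Then $\varphi_F$ is paraconvex with constant $\kappa$. If $Y$ is reflexive, $F$ is paraconvex with constant $\kappa$.*

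***Proof*** Join $a_0,a_1\in G$ by a path, using Lemma 2.2. Apply Proposition 3.1(i), (ii) and let $\theta\downarrow1$. This gives
$$\varphi_F(a_t)\le\kappa q(t)\|x_1-x_0\|^2\quad\text{for all }a_0,a_1\in G.\tag{11}$$

Now let $a_0,a_1$ be any points where $\varphi_F$ is finite. Choose $(u_i^n,v_i^n)\in G$ with $u_i^n\to x_i$ and $\|y_i-v_i^n\|\to\varphi_F(a_i)$, for $i=0,1$. By (11),
$$\varphi_F\big((1-t)u_0^n+tu_1^n,\,y_t\big)\le(1-t)\|y_0-v_0^n\|+t\|y_1-v_1^n\|+\kappa q(t)\|u_1^n-u_0^n\|^2 .$$
Lower semicontinuity gives the first assertion.

If $Y$ is reflexive, then $\varphi_F=d_F$ by (F1). The values of $F$ are closed, and they are convex by (11) with $x_0=x_1$. Distances to nonempty values are therefore attained, and (11) is the required inclusion. □

For $Y=\{0\}$, this is the Tietze–Nakajima–Klee theorem in Banach spaces. The next corollary treats every modulus that is at most quadratic at the origin.

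**Corollary 4.1** *Let $\rho$ be a modulus with $\rho(x)=O(\|x\|^2)$ at $0$, and put $\rho_0(x)=\limsup_{s\downarrow0}\rho(sx)/s^2$. Let $F$ be closed with connected graph and $\rho$-paraconvex with constant $\kappa$ around every point of its graph. Then $\varphi_F$ is $\rho_0$-paraconvex with constant $\kappa$, and so is $F$ if $Y$ is reflexive.*

***Proof*** The function $\rho_0$ is convex, even, homogeneous of degree two and bounded on the unit ball. Hence $\sqrt{\rho_0}$ is a continuous seminorm.

Join $a_0,a_1\in G$ by a path $(\xi,\eta)$, and let $V$ be the finite-dimensional span of $\xi([0,1])$. For small $s$, the convex functions $\rho(s\,\cdot)/s^2$ are uniformly bounded on $2\mathbb B_V$, hence equi-Lipschitz on the compact unit sphere of $V$. Thus, for each $\varepsilon>0$,
$$\rho\le\big(\sqrt{\rho_0}+\varepsilon\|\cdot\|\big)^2\quad\text{near }0\text{ in }V.$$
Give $V$ the norm $\sqrt{\rho_0}+\varepsilon\|\cdot\|$, and apply (11) to the component of $G\cap(V\times Y)$ containing the path. Letting $\varepsilon\downarrow0$ gives $\varphi_F(a_t)\le\kappa q(t)\rho_0(x_1-x_0)$. Conclude as in Theorem 4.1. □

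We can now localize the normal cone criterion of [10, Theo. 5.4] for the quadratic modulus.

**Corollary 4.2** *Let $X$ be Asplund, $Y$ reflexive and $F$ closed. Then $F$ is paraconvex with constant $\kappa$ if and only if $G$ is connected and every $\bar a\in G$ has a neighborhood $W$ such that (1) holds for all $(x,y),(x',y')\in G\cap W$.*

***Proof*** Necessity follows from Lemma 2.1 and (F2). For sufficiency, by Theorem 4.1 it is enough to prove (2) around a given $\bar a$.

For $M\ge1$, put $\|(x,y)\|_M=M\|x\|+\|y\|$. Choose $r>0$ such that $9\kappa r<1$ and $\{\|\cdot-\bar a\|_1<3r\}\subseteq W$. Let $U=\{\|\cdot-\bar a\|_1<r\}$. Consider a convex combination $b=(u,v)=\sum_i\lambda_i(u_i,v_i)$ of points of $G\cap U$, and let $\psi_M$ be its distance to $G$ for $\|\cdot\|_M$.

Suppose that $\psi_M\le r$. For this norm and $\varepsilon<r$, the point $a$ given by (F3) lies in $W$. Write (1) for $a$, $a^*$ and each $(u_i,v_i)$, take the convex combination, and let $\varepsilon\downarrow0$. We obtain
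$$\psi_M\le\kappa\sum_i\lambda_i\big(\|u_i-u\|+r/M\big)^2\le9\kappa r^2<r .$$
Thus $\psi_M$ never equals $r$. Since it is continuous in $M$ and $\psi_1<r$, the estimate holds for every $M$. Letting $M\to\infty$ gives
$$\varphi_F(b)\le\kappa\sum_i\lambda_i\|u_i-u\|^2.\tag{12}$$

In particular, $\varphi_F(a_t)\le\kappa q(t)\|x_1-x_0\|^2$ for $a_0,a_1\in G\cap U$. Choose $(u_n,v_n)\in G$ with $u_n\to x_t$ and $\|v_n-y_t\|\to\varphi_F(a_t)$. If $a_0,a_1$ lie in a small enough neighborhood of $\bar a$, this sequence is eventually in $U$.

Passing to a subsequence, let $v_n$ converge weakly to $w$. By Mazur's lemma, suitable convex combinations of the tails of $(u_n,v_n)$ converge strongly to $(x_t,w)$. By (12), $\varphi_F$ tends to zero along them. Hence $w\in F(x_t)$. Since $\|w-y_t\|\le\varphi_F(a_t)$, inequality (2) follows. □

## 5 Convexity of the Values and of the Domain

Unbounded local constants do not give global paraconvexity, but they can still force convexity properties.

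**Theorem 5.1** *Let $X,Y$ be Banach spaces and $F\in\mathcal L_k(X,Y)$, with $k$ satisfying (6). Then:*

*(i) all values of $F$ are convex;*

*(ii) every finite subset of $\operatorname{Dom}F$ lies in a polytope whose relative interior is contained in $\operatorname{Dom}F$.*

*In particular, $\operatorname{cl}(\operatorname{Dom}F)$ is convex. If $\dim X<\infty$, its relative interior is contained in $\operatorname{Dom}F$.*

***Proof*** Assertion (i) follows from Lemma 2.2, Proposition 3.1(i), (iii) and the closedness of $G$.

For (ii), call a segment of $X$ *liftable* if it is the projection of a lift. Call it *good* if it is covered by finitely many liftable segments. Subsegments of liftable segments are liftable, so a good segment can be divided into consecutive liftable ones. By (i), their lifts can be connected by segments inside the values of $F$. Thus every good segment is traversed monotonically by the projection of a path.

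*Claim. If $[p_0,p_1]$ and $[p_1,p_2]$ are good, then so is $[u,v]$, where $u=(1-s)p_0+sp_1$, $v=(1-t)p_1+tp_2$ and $s,t\in(0,1)$.*

If the three points are collinear, the two given segments cover $[u,v]$. Otherwise, apply Proposition 3.1 to a path whose projection $\xi_0$ runs from $p_0$ to $p_2$ along these two sides of the triangle. All projected paths stay in the plane of the triangle. Choose $n$ so that $\xi_n$ lies in a convex neighborhood of $[p_0,p_2]$ disjoint from $[u,v]$. The closed curve formed by $\xi_0$ and the reverse of $\xi_n$ has winding number $\pm1$ about every $z\in\,]u,v[$.

As a cycle, this curve is the sum of finitely many loops. Each loop is the projection of an old arc together with the arc replacing it, in one of the $2n$ shortenings. Therefore some loop either passes through $z$ or has nonzero winding number about $z$. In both cases, $z$ lies in the convex hull of the intersection of that loop with the line through $u$ and $v$. This convex hull is a liftable segment, by Definition 3.1(b). Finitely many such closed segments cover $]u,v[$, and hence $[u,v]$. The claim is proved.

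Next let $[p_0,p_1],\dots,[p_{m-1},p_m]$ be good. We show by induction on $m$ that every convex combination $p=\sum_i\lambda_ip_i$ with all $\lambda_i>0$ belongs to $\operatorname{Dom}F$. This is clear for $m=1$. For $m\ge2$, put $\mu_0=\lambda_0$, $\mu_m=\lambda_m$ and $\mu_i=\lambda_i/2$ otherwise, and define
$$\lambda_i'=\mu_i+\mu_{i+1},\qquad p_i'=\frac{\mu_ip_i+\mu_{i+1}p_{i+1}}{\lambda'_i}\qquad(0\le i<m).$$
Then $p=\sum_i\lambda_i'p_i'$, and the segments $[p'_{i-1},p'_i]$ are good by the claim. The induction hypothesis applies.

By Lemma 2.2, any finite subset of $\operatorname{Dom}F$ is contained in the vertex set of such a chain. This proves (ii), and the convexity of the closure follows.

Finally, let $\dim X<\infty$. A relative interior point of $\operatorname{cl}(\operatorname{Dom}F)$ lies in the relative interior of a polytope with vertices in $\operatorname{Dom}F$ and with the same affine hull as $\operatorname{Dom}F$. Apply (ii) to these vertices. □

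**Theorem 5.2** *Let $Y$ be reflexive, $\liminf_{r\to\infty}k(r)/r=0$ and $F\in\mathcal L_k(X,Y)$. Every finite subset of $G$ lies in the graph of a closed paraconvex multifunction contained in $F$. In particular, $\operatorname{Dom}F$ is convex.*

***Proof*** Take a path $(\xi,\eta)$ through the given points. On the finite-dimensional span $V$ of $\xi([0,1])$, choose a Euclidean norm $|\cdot|\ge\|\cdot\|$. By the assumption on $k$, there is $R$ with
$$\|\eta\|_\infty+2k(R)\max_t|\xi(t)|^2\le R.$$
Put $K=2k(R)$. The closed set
$$G'=\{(x,y)\in G:\ x\in V,\ \|y\|+K|x|^2\le R\}$$
contains the path.

If $a_0,a_1\in G'$ are close to a given point of $G'$, there is $y\in F(x_t)$ with $\|y-y_t\|\le Kq(t)\|x_1-x_0\|^2$. The identity
$$|x_t|^2+q(t)|x_1-x_0|^2=(1-t)|x_0|^2+t|x_1|^2$$
shows that $(x_t,y)\in G'$. So the multifunction with graph $G'$ is paraconvex with constant $K$ around each point of $G'$. Apply Lemma 2.2 and Theorem 4.1 to the component containing the path. □

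## 6 Sharpness of the Assumptions

In the following examples, finite-dimensional spaces carry the Euclidean norm.

**Example 6.1** *(Failure of the Osgood condition)* Suppose that (6) fails. The function
$$\Theta(y)=\int_y^\infty\frac{dr}{k((r-1)^+)}$$
is positive and convex on $[0,\infty)$, and it decreases to $0$. Define $F:\mathbb R^2\rightrightarrows\mathbb R$ by
$$F(x)=\{y\ge0:\ |x|^2\ge1+\Theta(y)\}.$$
Its domain is $\{|x|>1\}$, whose closure is not convex. The graph is closed. It is connected, since moving $x$ radially outward leads into the connected subset $\{|x|^2\ge1+\Theta(0)\}\times[0,\infty)$.

Let $a_0,a_1\in G$ be close to $(\bar x,\bar y)\in G$, and put $\alpha=q(t)|x_1-x_0|^2$. Convexity of $\Theta$ gives $|x_t|^2\ge1+\Theta(y_t)-\alpha$. The number $y=y_t+k(\bar y)\alpha$ is at most $\bar y+1$, so $\Theta(y)\le\Theta(y_t)-\alpha$. Hence $y\in F(x_t)$, and $F\in\mathcal L_k(\mathbb R^2,\mathbb R)$.

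Now let $\widetilde F(x)=F(x)\times\arg x$, where $\arg x\subset\mathbb R$ is the set of all polar angles of $x$. Its graph is closed, and polar coordinates show that it is connected. Its nonempty values are disconnected. Each branch of the argument has Hessian of norm at most $1$ on $\{|x|>1\}$, so $\widetilde F\in\mathcal L_{k+1}(\mathbb R^2,\mathbb R^2)$.

**Example 6.2** *(Linear growth)* Write $x=(s,u)$, and let
$$G=\{(s,u,y):\ |s|\le\pi,\ u\ge0,\ y\ge0,\ \cos s\le\sqrt{uy}\}.$$
This set is closed. It is connected, because increasing $u$ and $y$ leads into the convex subset where $u,y\ge1$. The domain contains $(\pm\pi,0)$ but not $(0,0)$.

Let $a_0,a_1\in G$ with $\delta=|s_1-s_0|\le1$, and let $0<t<1$. Put $\beta(t)=\sin(t\delta)/(t\sin\delta)$, with $\beta=1$ if $\delta=0$. Then
$$\cos s_t=(1-t)\beta(1-t)\cos s_0+t\beta(t)\cos s_1,\qquad1\le\beta(t)^2\le1+(1-t)\delta^2 .$$
The inequalities hold because, on $[0,1]$, the function $\sin r/r$ is at least $5/6$ and has derivative in $[-r/3,0]$. Set
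$$y=(1-t)\beta(1-t)^2y_0+t\beta(t)^2y_1.$$
The Cauchy–Schwarz inequality gives $\cos s_t\le\sqrt{u_ty}$, so $y\in F(x_t)$. Moreover, $0\le y-y_t\le q(t)\delta^2(y_0+y_1)$. Thus $F\in\mathcal L_k(\mathbb R^2,\mathbb R)$ for $k(r)=2r+1$.

**Example 6.3** *(Nonreflexive image space)* Let $Y$ be nonreflexive. By James' theorem [6], some $y^*\in Y^*$ of norm one does not attain its norm. The function $g(y)=\|y\|-\langle y^*,y\rangle$ is nonnegative and sublinear, and it vanishes only at $0$. Its infimum on $\{y^*=1\}$ is zero. Define
$$F(s,u)=\{y\in Y:\ \langle y^*,y\rangle\ge1-s^2,\ g(y)\le u\}.$$
The domain contains $(\pm1,0)$ but not $(0,0)$. The graph is closed. It is connected: if $\langle y^*,v\rangle=1$, the ray $\lambda\mapsto(s,u+\lambda g(v),y+\lambda v)$ stays in $G$ and enters its convex subset where $\langle y^*,y\rangle\ge1$.

Let $a_0,a_1\in G$ with $|s_1-s_0|<2$, let $0<t<1$, and put $\alpha=q(t)|s_1-s_0|^2$. If $u_t=0$, then $y_0=y_1=0$, and $s_0,s_1$ lie in the same component of $\{|s|\ge1\}$. In this case $a_t\in G$.

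Suppose that $u_t>0$. We have $g(y_t)\le u_t$ and $\langle y^*,y_t\rangle\ge1-s_t^2-\alpha$. For $\varepsilon\in(0,1)$, put $\lambda=\alpha+\varepsilon\|y_t\|$. Choose $v$ with $\langle y^*,v\rangle=1$, $g(v)\le\varepsilon$ and $\lambda g(v)\le\varepsilon u_t$. Then $(1-\varepsilon)y_t+\lambda v\in F(x_t)$. Letting $\varepsilon\downarrow0$ gives $d(y_t,F(x_t))\le\alpha$.

Hence $F\in\mathcal L_1(\mathbb R^2,Y)$. In particular, $\varphi_F$ cannot be replaced by $d_F$ in the first assertion of Theorem 4.1 (compare [10, Open problem 1]).

**Theorem 6.1** *Let $X,Y$ be Banach spaces with $\dim X\ge2$ and $Y\ne\{0\}$, and let $k$ be positive and nondecreasing.*

*(i) Every $F\in\mathcal L_k(X,Y)$ is paraconvex if and only if $Y$ is reflexive and $k$ is bounded.*

*(ii) Every $F\in\mathcal L_k(X,Y)$ has convex domain if and only if $Y$ is reflexive and $\liminf_{r\to\infty}k(r)/r=0$.*

*(iii) The domain of every $F\in\mathcal L_k(X,Y)$ has convex closure if and only if (6) holds. When $\dim Y\ge2$, condition (6) is also necessary and sufficient for every $F\in\mathcal L_k(X,Y)$ to have convex values.*

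***Proof*** Sufficiency follows from Theorems 4.1, 5.1 and 5.2.

For necessity, we first explain how to transfer examples. Let $F_0\in\mathcal L_{Ck}(X_0,Y_0)$, where $C>0$, $\dim X_0\le2$ and $Y_0$ embeds in $Y$. Choose linear embeddings $j:Y_0\to Y$ and $i:X_0\to X$ with
$$\|y\|\le\|jy\|\le C'\|y\|,\qquad\|ix\|^2\ge CC'\|x\|^2.$$
Then $(i\times j)(\operatorname{gph}F_0)$ is the graph of a member of $\mathcal L_k(X,Y)$.

Since $k\ge k(0)>0$, Example 6.1 gives the necessity in (iii). Example 6.3 gives the necessity of reflexivity in (i) and (ii), because a paraconvex multifunction has convex domain. If $\liminf k(r)/r>0$, then $2r+1\le Ck(r)$ for some $C$ and all $r\ge0$, so Example 6.2 completes (ii).

Finally, let $k$ be unbounded. Define $f$ on $[0,\infty)$ by
$$f(0)=0,\qquad f'(0)=1,\qquad f''(s)=\int_{s-1}^sk(r^+)\,dr.$$
Then $f''$ is continuous and unbounded, and $0<f''(s)\le k(s)\le k(f(s))$. The graph of $f$ defines a member of $\mathcal L_k(\mathbb R,\mathbb R)$ that is not paraconvex. □

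**Remark 6.1** Suppose that $\rho(x)/\|x\|^2\to\infty$ as $x\to0$, as is the case for $\rho=\|\cdot\|^\gamma$ with $1<\gamma<2$. The multifunctions of Example 6.1 are then $\rho$-paraconvex around every point of their graphs with any prescribed constant $\kappa>0$. So the local-to-global principle fails for these moduli when $\dim X\ge2$.

**Open problem 1** *For which moduli $\rho$ do local $\rho$-paraconvexity with a uniform constant and a closed connected graph force the closure of the domain to be convex? Corollary 4.1 and Remark 6.1 leave open the moduli for which $\rho(x)/\|x\|^2$ neither stays bounded nor tends to infinity at the origin.*

## 7 Conclusions

For the quadratic modulus and a reflexive image space, paraconvexity with a given constant is a local property of closed connected graphs. In arbitrary Banach spaces, the same local hypothesis gives paraconvexity of $\varphi_F$. When the local constant grows with $\|y\|$, Theorem 6.1 identifies three distinct thresholds, at which global paraconvexity, convexity of the domain and convexity of its closure are successively lost.
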